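\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\hull}{hull}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Nonlinear diffusion is a universal approximator\\ for message passing on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusions are an inexpensive alternative to neural networks for semi-supervised learning on hypergraphs, since the node embedding is computed without training and only a linear classifier is fitted. For linear diffusions, this saving is known to cost expressive power. Prokopchik, Benson and Tudisco proposed a nonlinear diffusion based on power means and found that appending the embedding of a trained network to theirs did not improve accuracy. Here, we prove that their family of diffusions retains everything that message passing can compute. On hypergraphs with bounded degrees and hyperedge sizes and finitely many possible features and weights, every message-passing network, of any depth and width, is a limit of linear combinations of the logarithms of diffusion limit points. The approximation is uniform over hypergraphs of all sizes, and the diffusion parameters can be drawn at random in advance. We also determine exactly what can be approximated without the logarithm. For arbitrary locally finite hypergraphs with bounded real features, we show that the limit points determine every round of color refinement. As an application, diffusions followed by a linear classifier come arbitrarily close to the Bayes-optimal accuracy in the partially labeled sparse two-community block model.
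\end{abstract}

\section{Introduction}

In semi-supervised learning on a hypergraph, we observe multiway relations among the nodes, a feature vector at each node, and the classes of some of the nodes, and we have to infer the other classes. Two families of methods are in common use. Diffusions spread the available information along the hyperedges until it reaches an equilibrium \cite{zhou2004,zhou2006}. Neural networks pass messages between nodes and hyperedges and learn the message functions from the data \cite{hgnn,unignn,allset,edhnn}.

Diffusions have few parameters, converge from any starting point, and do not take part in training. The usual objection is that they see too little. Standard linear hypergraph diffusions depend only on a weighted graph obtained from the hypergraph \cite{agarwal}. Even on graphs, linear propagation followed by an arbitrary node-wise classifier cannot express some simple functions that message passing computes \cite{chen}.

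Prokopchik, Benson and Tudisco \cite{hypernd} replaced the average over each hyperedge by a $p$-power mean. Their method, HyperND, diffuses labels and features in this way and gives the limit point to a linear classifier. In their experiments it competes with neural networks, and it does not improve when the last hidden layer of a trained network is added to its input. They take this as evidence that the diffusion is sufficient for their data. This raises the question of whether a diffusion with no learned component can contain all the information that any message-passing network extracts, in a form that a linear classifier can use.

Here, we show that it can, once the exponent, the mixing coefficient and the input column are allowed to vary. Our main result, Theorem~\ref{thm:main}, says that linear combinations of the entrywise logarithms of the limit points approximate every message-passing network. One choice of coefficients works at all nodes of all hypergraphs with given local bounds and finite sets of features and weights, however many nodes they have. Theorem~\ref{thm:complete} removes these restrictions and shows that the limit points still distinguish any two nodes that message passing distinguishes. Both statements fail for linear diffusion, and indeed for any finite set of positive integer exponents.

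Proofs of expressivity for neural networks go layer by layer, with each layer encoding one more round of color refinement. A limit point has no layers. It mixes all distances at once and depends on a fixed number of parameters, while the number of possible neighborhoods grows doubly exponentially with their radius. Our proof shows that the dependence on the single exponent $p$ simulates an unbounded number of additional parameters.

\section{Problem set-up}\label{sec:setup}

Let $H=(V,E)$ be a hypergraph with weights $w(e)>0$. We allow $V$ to be countably infinite, but hyperedges are finite and nonempty, and each node lies in a finite, positive number of them. Infinite hypergraphs let us handle a family of inputs at once through their disjoint union. The degree of node $i$ is $\delta_i=\sum_{e\ni i}w(e)$. For functions $f$ on $V$ and $g$ on $E$, define the averages
\[
(Qf)_e=\frac1{|e|}\sum_{j\in e}f_j,\qquad (Pg)_i=\frac1{\delta_i}\sum_{e\ni i}w(e)\,g_e .
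\]
Products, quotients, powers, exponentials and logarithms of functions are taken entrywise.

Each node has an attribute vector $a_i\in[0,1]^d$. It holds the features, the one-hot label if the node is labeled, and possibly a code for the degree, such as $1/(1+\delta_i)$. We write $\cU$ for the space of functions
\[
u_\theta(i)=\theta_0+\theta_1a_{i,1}+\dots+\theta_da_{i,d},\qquad \theta\in\RR^{d+1}.
\]

\emph{Color refinement} starts from $c_0(i)=a_i$. The \emph{type} $\tau_k(e)$ is the distribution of $c_k(j)$ for a uniformly random $j\in e$. The next color $c_{k+1}(i)$ consists of $c_k(i)$ and the distribution of $\tau_k(e)$ when $e\ni i$ is drawn with probability $w(e)/\delta_i$. Let $\cF_k$ be the space of real functions on $V$ that depend only on $c_k$, and $\cG_k$ the space of real functions on $E$ that depend only on $\tau_k$. Then $Q\cF_k\subseteq\cG_k$ and $P\cG_k\subseteq\cF_{k+1}$.

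A hyperedge is \emph{$k$-pure} if $c_k$ is constant on it, and $\cG_k^0\subseteq\cG_k$ consists of the functions that vanish on all $k$-pure hyperedges. The spaces $\cF_k$, $\cG_k$ and $\cG_k^0$ increase with $k$, and we denote their unions by $\cF$, $\cG$ and $\cG^0$. Two nodes are \emph{equivalent} if they have the same color in every round.

We say that $H$ is of \emph{finite type} if each round has finitely many colors. Every finite hypergraph is of finite type. So is the disjoint union $H_\Delta$ of \emph{all} finite hypergraphs, up to isomorphism, whose attributes and weights lie in given finite sets, whose hyperedges have at most $\Delta$ nodes, and whose nodes lie in at most $\Delta$ hyperedges.

\section{Background and related work}

We first recall what is known about the expressive power of the two families of methods.

\subsection{Message-passing networks}\label{sec:mp}

A message-passing layer computes a state for each hyperedge from the distribution of the states of its nodes. It then updates each node from its own state and the weighted distribution of the states of its hyperedges. If the update functions are unrestricted, the scalar outputs of $k$ layers are exactly the elements of $\cF_k$. We therefore take $\cF$ as the class of functions to be approximated.

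When the degree is an attribute, $\cF$ contains the outputs of HGNN \cite{hgnn}, whose filter is $D^{1/2}PQD^{-1/2}$ with $D=\Diag(\delta_i)$. On unweighted graphs our colors are then those of the Weisfeiler--Leman test, which characterizes message passing \cite{morris,xu}. To cover sum aggregation on general hypergraphs as well \cite{unignn,allset,edhnn}, we can add to each hyperedge a private \emph{marker} node whose attribute identifies it as a marker and records the size and weight of that hyperedge. The distributions above then determine the corresponding multisets.

Untrained networks can already be very expressive. Amir et al.\ \cite{amir} and Bravo et al.\ \cite{bravo} show that $k$ layers of width one, with a non-polynomial analytic activation and generic parameters, simulate $k$ rounds of the test. B\"oker et al.\ \cite{boker} prove size-independent universality for the class of all message-passing networks. Among models defined by a fixed point, Scarselli et al.\ \cite{scarselli} prove universality when the transition function can be chosen freely, and graph echo state networks \cite{gesn} use a random contractive transition with a trained linear readout. In contrast with these results, we work with the limit points of one prescribed family of scalar diffusions with $d+3$ parameters, the same for targets of every depth.

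\subsection{Diffusions and decoupled models}

Label spreading \cite{zhou2004,zhou2006} is linear, as are the propagation steps of decoupled models such as SGC \cite{sgc} and its hypergraph counterpart \cite{tfhnn}. Chen, Chen and Bruna \cite{chen} study linear graph operators followed by an arbitrary node-wise function. They prove a gap in expressive power relative to message passing that grows exponentially with the depth. For example, such models cannot count the walks from a node that have a prescribed sequence of attributes. These counts belong to $\cF$, so Theorem~\ref{thm:main} closes this gap by changing the diffusion alone.

Power means were used for label spreading on triangles in \cite{nhols}, and for labels and features on general hypergraphs in \cite{hypernd}. The theory in those papers concerns convergence and a variational description of the limit. Our proofs do not rely on it.

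\section{The expressive power of nonlinear diffusion}

\subsection{Diffusion model}

Let $M_p(x)=(Qx^p)^{1/p}$ be the vector of hyperedge $p$-power means, and let
\[
\omega=(\alpha,p,\theta)\in\Omega:=(0,1)\times(0,\infty)\times(0,\infty)^{d+1}.
\]
We consider the iteration
\begin{equation}\label{eq:iter}
x^{(0)}=u_\theta,\qquad x^{(k+1)}=u_\theta+\alpha PM_p(x^{(k)}).
\end{equation}
By Lemma~\ref{lem:limit}, it converges at a geometric rate that does not depend on $H$ to the unique bounded positive solution $x(\omega)$ of
\begin{equation}\label{eq:fixed}
x=u_\theta+\alpha PM_p(x).
\end{equation}

On a finite hypergraph, this is a HyperND embedding up to scaling. The diffusion map of \cite{hypernd} is $\mathcal L(F)=D^{1/2}PM_p(D^{-1/2}F)$. Hence $F=D^{1/2}x(\omega)$ solves $F=U+\alpha\mathcal L(F)$ for the positive input column $U=D^{1/2}u_\theta$. If $c$ is the value at $F$ of the one-homogeneous normalization used there, then $F/c$ is the fixed point of the normalized iteration with mixing coefficient $\alpha c/(1+\alpha c)$.

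\subsection{Universal approximation}

Our main result is the following. Closures are taken in the supremum norm on $V$, and all proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $H$ be of finite type and let $O\subseteq\Omega$ be nonempty and open.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $f\in\cF$ and $\varepsilon\in(0,1)$ there are $\omega_1,\dots,\omega_N\in O$ and $b_1,\dots,b_N\in\RR$ such that
\[
\sup_{i\in V}\Big|f_i-\sum_{n=1}^N b_n\log x_i(\omega_n)\Big|\le\varepsilon .
\]
If $O=\Omega$, then for fixed $f$ we can take $N$ independent of $\varepsilon$ and $\sum_n|b_n|$ bounded by a polynomial in $1/\varepsilon$.
\item The closed linear span of $\{x(\omega):\omega\in O\}$ equals the closed linear span of
\[
\{(PQ)^mu,\ (PQ)^mPg\ :\ m\ge0,\ u\in\cU,\ g\in\cG^0\}.
\]
\end{enumerate}
\end{theorem}

With $H=H_\Delta$, part (a) gives a single linear model that reproduces a given network on hypergraphs of every size. The parameters need not be adapted to the target. Independent samples from a positive density on $O$ are almost surely dense in $O$, so one random sequence of diffusions serves for all $H$, $f$ and $\varepsilon$. The set $O$ can be arbitrarily small. For instance, exponents in $(1,1.01)$ are enough.

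Part (b) describes the linear classifier of \cite{hypernd}, with no logarithm. It can express the average, over the hyperedges at a node, of any message of any depth that vanishes on pure hyperedges. If the attributes are constant on no hyperedge, which markers ensure, then $\cG^0=\cG$. The logits of HGNN have the form $D^{1/2}Pg$ with $g\in\cG$. In this case, with the degree as an attribute, they are all uniform limits of linear combinations of the embeddings $D^{1/2}x(\omega)$.

\subsection{Arbitrary attributes, weights and degrees}

Without the finite type assumption, the limit points remain a complete invariant for color refinement.

\begin{theorem}\label{thm:complete}
Let $H$ be any hypergraph as in \S\ref{sec:setup}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Equivalent nodes have the same value of $x(\omega)$ for every $\omega$. If $i_1,\dots,i_m$ are pairwise inequivalent, then $\log x_{i_1},\dots,\log x_{i_m}$ are linearly independent functions on every nonempty open subset of $\Omega$.
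\item Suppose that weights and attributes are rational, and fix a transcendental $p>0$. For almost every $(\alpha,\theta)$, we have $x_i(\alpha,p,\theta)\ne x_j(\alpha,p,\theta)$ for all inequivalent $i,j\in V$.
\end{enumerate}
\end{theorem}

Some condition on $p$ is needed in (b). In Appendix~\ref{ap:exponent} we construct a finite hypergraph with two inequivalent nodes that no diffusion with $p\in\{1,2,3,5,10\}$, the values tested in \cite{hypernd}, can distinguish.

\subsection{Proof idea and related techniques}

By duality, we have to rule out linear relations among the functions $\log x_i$. We expand them in powers of $\alpha$. The coefficients are polynomials in $p$, which allows us to let $p$ grow like $\alpha^{-k}$. On this scale, the $k$-th coefficient appears inside exponentials and logarithms. These can be replaced by free variables, subject only to the identities that exponentials and logarithms satisfy formally. A relation that holds for \eqref{eq:fixed} therefore also holds for a larger family of diffusions, in which nodes and hyperedges are reweighted. We show that this enlargement continues until every color has its own parameter, and then only the trivial relation is left.

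Duality and differentiation in the parameters are classical tools for universal approximation \cite{cybenko,leshno}. Fefferman \cite{fefferman} used singularities of analytic continuations to identify layered networks. Lemma~\ref{lem:decouple} is a concrete form of the Kolchin--Ostrowski theorem on the algebraic independence of integrals and exponentials \cite{kolchin}, and Lemma~\ref{lem:digits} is a dual form of Kaplansky's non-Archimedean Weierstrass theorem \cite{kaplansky}. We prove the versions that we need. As in \cite{bravo}, we encode colors by real numbers that are linearly independent over a countable field.

\subsection{Limitations}

Our theorems concern representation in exact arithmetic. We give no explicit bound on $N$, or on the degree of the polynomial in Theorem~\ref{thm:main}(a), in terms of $f$. The proof uses Taylor coefficients of high order, so the linear models can be badly conditioned. In particular, we do not claim that a few diffusions in floating-point arithmetic replace every network. We also do not know whether Theorem~\ref{thm:complete}(b) holds for all non-integer $p$.

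\section{Consequences for node classification}

On a fixed dataset, the approximation is exact, and it needs the smallest number of columns that any basis of $\cF$ can have.

\begin{corollary}\label{cor:finite}
Let $H$ be finite with $N$ equivalence classes of nodes, and draw $\omega_1,\dots,\omega_N$ independently from a density on $\Omega$. Almost surely, $\log x(\omega_1),\dots,\log x(\omega_N)$ is a basis of $\cF$.
\end{corollary}

Thus, appending the embedding of any message-passing network to these columns does not enlarge the set of linear classifiers. The next statement is the statistical counterpart. It allows continuous features and unbounded degrees, as in the local limits of sparse contextual block models.

\begin{corollary}\label{cor:sufficient}
Let $\omega_1,\omega_2,\dots$ be dense in a nonempty open subset of $\Omega$. Every real Borel function of a connected rooted hypergraph $(H,o)$ that depends only on the colors of $o$ is a Borel function of $(x_o(\omega_n))_{n\ge1}$. Hence, for any joint distribution of $(H,o)$ and the class of $o$, no message-passing classifier is more accurate than the best classifier based on this sequence.
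\end{corollary}

Where local algorithms are optimal, we can compare with all algorithms. In the two-community block model, $n$ nodes receive independent uniform classes $\pm1$. Two nodes are joined independently with probability $a/n$ if their classes agree and $b/n$ otherwise, and each class is revealed independently with probability $\eta$. Fix $a,b>0$ and $\eta\in(0,1)$. Let $\mathrm{opt}_n$ be the highest probability with which any estimator classifies a uniformly random node correctly, given the graph and the revealed classes. We use as attributes the revealed class and the degree, and we give each isolated node a singleton hyperedge.

\begin{corollary}\label{cor:sbm}
For every $\varepsilon>0$ there are $\Delta$, $\omega_1,\dots,\omega_N$ and $b_1,\dots,b_N$, all independent of $n$, with the following property. After we delete the edges at nodes of degree greater than $\Delta$, the sign of $\sum_m b_m\log x_i(\omega_m)$ has accuracy at least $\mathrm{opt}_n-\varepsilon$ for all large $n$.
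\end{corollary}

\appendix

\section{On the choice of the exponent}\label{ap:exponent}

The following example is built on Prouhet's identity $\sum_{\xi\in\{0,1\}^{b+1}}(-1)^{|\xi|}|\xi|^m=0$ for $0\le m\le b$, where $|\xi|$ is the number of ones in $\xi$.

\begin{proposition}
For every integer $b\ge1$ there is a finite, unweighted, uniform hypergraph with binary attributes and two inequivalent nodes $o,o'$ such that $x_o(\alpha,p,\theta)=x_{o'}(\alpha,p,\theta)$ for all $\alpha$, all $\theta$ and all $p\in\{1,\dots,b\}$.
\end{proposition}

\begin{proof}
The nodes are the strings $\xi\in\{0,1\}^{b+1}$, two nodes $o,o'$, and nodes $n_{l,c}$ for $1\le l\le b+1$ and $c\in\{0,1\}$. The nodes $n_{l,1}$ have attribute $1$ and all others have attribute $0$. The hyperedges are
\[
\{\xi:|\xi|\text{ even}\}\cup\{o\},\qquad \{\xi:|\xi|\text{ odd}\}\cup\{o'\},\qquad e_{l,c}=\{\xi:\xi_l=c\}\cup\{n_{l,c}\}.
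\]
The color $c_1(\xi)$ determines $|\xi|$. The color with $|\xi|=1$ occurs in the hyperedge of $o'$ but not in that of $o$, so $c_2(o)\neq c_2(o')$.

Consider the positive vectors $x$ for which $x_o=x_{o'}$, the value at $n_{l,c}$ does not depend on $l$, and $x_\xi$ is an affine function of $|\xi|$. For such a vector, Prouhet's identity shows that the first two hyperedges have the same $p$-power mean $m_*$. By symmetry, the mean $m_c$ on $e_{l,c}$ does not depend on $l$. Therefore
\[
(PM_p(x))_\xi=\frac{m_*+|\xi|m_1+(b+1-|\xi|)m_0}{b+2},
\]
and \eqref{eq:iter} preserves this set of vectors. The set contains $u_\theta$, so $x_o=x_{o'}$ in the limit.
\end{proof}

The same proof works if the degree is added to the attributes.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:complete}}

\subsection{The limit point}

\begin{lemma}\label{lem:limit}
Let $0\le\alpha<1$, $p>0$, $\theta\ge0$ and $\theta_0>0$. Then \eqref{eq:fixed} has exactly one bounded positive solution, and \eqref{eq:iter} converges to it uniformly, at a geometric rate that depends only on $\alpha$ and $\theta$. As a map into $\ell^\infty(V)$, the solution extends real analytically to a neighborhood of $(\alpha,p,\theta)$.
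\end{lemma}

\begin{proof}
Write $u=u_\theta$ and $R=\|\theta\|_1/(1-\alpha)$. The map $PM_p$ is order-preserving and one-homogeneous, and it fixes constants. So the iterates increase and are bounded by $R$, and their pointwise limit is a solution. Any bounded positive solution $x$ dominates all the iterates. If $x\le cx^{(k)}$ with $c\ge1$, then
\[
x\le u+c\,(x^{(k+1)}-u)\le\big(1+(c-1)(1-\theta_0/R)\big)x^{(k+1)}.
\]
This gives uniqueness and the rate.

The right-hand side of \eqref{eq:fixed} is analytic in $(x,\omega)$ on $\{x\in\ell^\infty(V):\inf x>0\}$. Its derivative $A$ in $x$ is a positive operator. At the solution, Euler's identity gives $Ax=x-u\le(1-\theta_0/R)x$. Thus $A$ has spectral radius less than one, and the analytic implicit function theorem applies.
\end{proof}

\subsection{Finite functionals}

A linear functional on $\cF$ is \emph{finite} if its restriction to each $\cF_k$ is a linear combination of finitely many point evaluations. The definition for $\cG$ is the same. The \emph{weak closure} of a subspace is the common kernel of the finite functionals that vanish on it. If $H$ is of finite type, then every functional is finite and every subspace is weakly closed, so weak closures matter only for Theorem~\ref{thm:complete}.

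For a vector space $\cS$, we write $\cS[[t]]$ for the formal power series with coefficients in $\cS$. Linear maps act on series coefficientwise. An analytic function of a series is defined by Taylor expansion at its constant term.

Consider a real function of finitely many arguments, each ranging over $\RR$, $\cF$ or $\cG$. We call it \emph{tame} if, for each $k$, its restriction to arguments in $\RR$, $\cF_k$ and $\cG_k$ is a real analytic function of the real arguments and of finitely many values of the others.

\begin{lemma}\label{lem:tame}
Suppose that a tame function vanishes on a product of linear subspaces. Then it vanishes on the product of their weak closures, and on power series with coefficients in those closures.
\end{lemma}

\begin{proof}
Its derivatives at the origin are multilinear forms that vanish on the subspaces. With all but one argument fixed, such a form is a finite functional of the remaining argument. We can thus pass to weak closures one argument at a time. Analyticity along lines through the origin gives the first claim. All derivatives along the closures then vanish at all their points, which gives the second.
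\end{proof}

For $s\in\cF$, let
\[
J(s)=\log Q\ee^{s}-Qs\in\cG
\]
be the gap in Jensen's inequality on each hyperedge. For a subspace $\cS\subseteq\cF$, let $\cJ(\cS)$ be the weak closure of $\spn J(\cS)$.

\begin{lemma}\label{lem:types}
For every $k$, we have $\cG_k^0\subseteq\cJ(\cF_k)$.
\end{lemma}

\begin{proof}
Let $\nu$ be a finite functional that vanishes on $J(\cF_k)$. On $\cG_k$, write $\nu(g)=\sum_\tau\nu_\tau g(\tau)$, a finite sum over distinct types. For $s\in\cF_k$, let $\beta_C$ be the value of $\ee^s$ on the color $C$. The identity $\nu(J(s))=0$ says that
\[
\sum_{\tau\text{ not pure}}\nu_\tau\log\Big(\sum_C\tau(C)\beta_C\Big)
\]
is a fixed linear combination of the $\log\beta_C$, for all positive $\beta$. The linear forms in this sum and the coordinates $\beta_C$ are pairwise non-proportional, since they are distinct and the coefficients of each add up to one. Their logarithms are linearly independent, because on a generic line their derivatives have poles at distinct points. So $\nu_\tau=0$ unless $\tau$ is pure.
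\end{proof}

\subsection{Reweighted diffusions}

For $s,f\in\cF$ and $p\in\RR$, define
\[
L_p^s(f)=\frac1p\log\frac{Q\ee^{s+pf}}{Q\ee^s},
\]
extended analytically to $p=0$. This is the logarithm of the $p$-power mean of $\ee^f$ with node weights proportional to $\ee^s$. Directly from the definition,
\begin{gather}
L_p^s(f+f')=L_p^s(f)+L_p^{s+pf}(f'),\qquad L_p^s(cf)=c\,L_{cp}^s(f),\label{eq:rules}\\
L_p^s(f)=Qf+\frac{J(s+pf)-J(s)}p\qquad(p\neq0).\label{eq:LJ}
\end{gather}
By \eqref{eq:LJ}, continuity at $p=0$ and Lemma~\ref{lem:tame}, for every subspace $\cS$ we have
\begin{equation}\label{eq:inJ}
L_p^s(f)-Qf\in\cJ(\cS)[[t]]\qquad\text{for all }s,f\in\cS[[t]].
\end{equation}
If $f\in t\cF[[t]]$, then
\begin{equation}\label{eq:cumulants}
L_p^s(f)=\sum_{m\ge1}\frac{p^{m-1}}{m!}\,\kappa_m^s(f),
\end{equation}
where $\kappa_m^s(f)_e$ is the $m$-th cumulant of $f$ on $e$ under weights proportional to $\ee^s$. It is a polynomial in $1/(Q\ee^s)_e$ and the values of $f$ and $\ee^s$ on $e$, homogeneous of degree $m$ in $f$.

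For $v\in\cU$, $p\in\RR$, $s\in\cF$ and $\Lambda\in\cG$, consider the equation
\begin{equation}\label{eq:D}
\ee^{y}=1+tv+tP\exp\big(\Lambda+L_p^s(y)\big),\qquad y=\sum_{n\ge1}t^ny_n .
\end{equation}
When $s=0$ and $\Lambda=0$, this is \eqref{eq:fixed} with $x=\ee^y$, $\alpha=t$ and input $1+tv$. The coefficient of $t^n$ in \eqref{eq:D} determines $y_n$ from $y_1,\dots,y_{n-1}$, so there is a unique solution. By induction and \eqref{eq:cumulants}, $y_n$ is a polynomial in $(v,p)$, and it lies in $\cF_{k+n}$ if $s\in\cF_k$ and $\Lambda\in\cG_k$. Its value at a node depends analytically on finitely many values of $s$ and $\Lambda$. Hence a finite functional applied to a coefficient of $y$ or $\ee^y$ is a tame function of the parameters.

The solution is also unique when the parameters are themselves power series in $t$. It is then obtained by substituting these series into the $y_n$. So Lemma~\ref{lem:tame} extends identities from constant parameters to power series parameters.

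The core of the proof is the following statement.

\begin{theorem}\label{thm:formal}
Let $\phi(y)=y$ or $\phi(y)=\ee^y$, and let $\mu$ be a finite functional on $\cF$. Suppose that the solution of \eqref{eq:D} satisfies $\mu(\phi(y))=0$ for all $v$ and $p$ when $s=0$ and $\Lambda=0$. Then it does so for all $v$, $p$, $s\in\cF$ and $\Lambda\in\cG^0$. If $\phi(y)=y$, then $\mu=0$.
\end{theorem}

Fix $\phi$ and $\mu$ as in the theorem. Call a subspace $\cS\subseteq\cF$ \emph{admissible} if $\mu(\phi(y))=0$ for all $v\in\cU$, $p\in\RR$, $s\in\cS$ and $\Lambda\in\cJ(\cS)$. By hypothesis, $\{0\}$ is admissible. By Lemma~\ref{lem:tame}, it is enough to test $\Lambda\in\spn J(\cS)$, so the union of a chain of admissible spaces is admissible. Zorn's lemma gives a maximal admissible space.

A maximal admissible space is weakly closed. Indeed, Lemma~\ref{lem:tame}, applied to $\nu\circ J$ for finite $\nu$, shows that taking the weak closure of $\cS$ does not change $\cJ(\cS)$. A second application shows that the closure is admissible. We will prove that a maximal admissible space is all of $\cF$.

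\subsection{Replacing exponentials and logarithms by free variables}

For $S_0\in\cF$, let $\Gamma\subseteq\RR$ be the additive group generated by the values of $S_0$, and put
\[
\hull(S_0)=\{\chi\circ S_0\ :\ \chi:\Gamma\to\RR\text{ additive}\}.
\]
This is the linear space of functions that satisfy every finite integer relation $\sum_jn_jS_j=0$ satisfied by $S_0$.

\begin{lemma}\label{lem:decouple}
Let $G(q,S,\ell)$ be a polynomial in a real variable $q$, finitely many of the $\ee^{S_j}$, and finitely many of the $\ell_e$. Suppose that $G(q,qS_0,J(qS_0))=0$ for all $q\in\RR$. Then $G(q,S,\ell)=0$ for all $q\in\RR$, $S\in\hull(S_0)$ and $\ell\in\spn J(\hull(S_0))$.
\end{lemma}

\begin{proof}
Let $E_0$ be the finite set of hyperedges that occur in $G$, and restrict all hyperedge functions to $E_0$. For $e\in E_0$, the function $F_e(q)=(Q\ee^{qS_0})_e$ is entire and of exponential type. It is positive on $\RR$, and $F_e(0)=1$. Let $Z\subseteq\mathbb Z^{E_0}$ be the group generated by the vectors $(\mathrm{ord}_zF_e)_{e\in E_0}$, for $z\in\mathbb C$, and let $Z_\RR$ be its real span.

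Since $J(qS_0)_e=\log F_e(q)-q(QS_0)_e$, the assumed identity continues analytically along all paths that avoid the zeros of the $F_e$. A loop around a single point $z$ adds $2\pi\mathrm i\,\mathrm{ord}_zF_e$ to $\log F_e$ and leaves the other arguments of $G$ unchanged. Thus, for real $q$, the polynomial $\ell\mapsto G(q,qS_0,J(qS_0)+\ell)$ vanishes on $2\pi\mathrm iZ$. It then vanishes on the complex span of $Z$, and in particular on $Z_\RR$.

We claim that $J(S)\in Z_\RR$ for every $S=\chi\circ S_0$ in the hull. As $Z_\RR$ is a rational subspace, it suffices to show that $\sum_en_eJ(S)_e=0$ for each integer vector $n$ orthogonal to $Z$. The entire functions
\[
F_+=\prod_{n_e>0}F_e^{n_e},\qquad F_-=\prod_{n_e<0}F_e^{-n_e}
\]
have the same zeros with the same multiplicities. By Hadamard's factorization theorem and $F_\pm(0)=1$, we get $F_+(q)=\ee^{cq}F_-(q)$. Positivity on $\RR$ makes $c$ real, and comparing largest exponents shows that $c\in\Gamma$. The functions $\ee^{\gamma q}$, $\gamma\in\Gamma$, are linearly independent, so $\ee^{\gamma q}\mapsto\ee^{\chi(\gamma)q}$ defines a ring homomorphism on their span. Applying it gives
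\[
\sum_en_e\log(Q\ee^{qS})_e=\chi(c)\,q .
\]
Differentiation at $q=0$ shows that $\chi(c)=\sum_en_e(QS)_e$, and $q=1$ proves the claim.

The claim applies to $S=qS_0$ as well. Consequently, $G(q,qS_0,\ell)=0$ for all real $q$ and all $\ell\in Z_\RR$, a space that contains $\spn J(\hull(S_0))$. Fix such an $\ell$ and collect terms to write $G(q,qS_0,\ell)=\sum_{\gamma\in\Gamma}R_\gamma(q)\ee^{\gamma q}$ with polynomials $R_\gamma$. Distinct exponentials are linearly independent over the polynomials, so every $R_\gamma$ is zero. Hence $G(q,\chi\circ S_0,\ell)=\sum_\gamma R_\gamma(q)\ee^{\chi(\gamma)}=0$.
\end{proof}

\subsection{Enlarging an admissible space}

\begin{lemma}\label{lem:enlarge}
Let $\cS$ be a maximal admissible space, $s^0\in\cS$ and $\Lambda^0\in\cJ(\cS)$. For every $v\in\cU$, the solution $y^0$ of \eqref{eq:D} with $p=1$, $s=s^0$ and $\Lambda=\Lambda^0$ lies in $\cS[[t]]$.
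\end{lemma}

\begin{proof}
Let $k\ge1$, and assume that $y_n^0(v)\in\cS$ for all $n<k$ and all $v$. Put
\[
\sigma=\sum_{n<k}t^ny_n^0(v),\qquad r=r(v)=y_k^0(v),\qquad \cS'=\cS+\spn r(\cU).
\]
We show that $\cS'$ is admissible. Maximality then gives $r(v)\in\cS$ for all $v$, which completes the induction.

\emph{Step 1: removing the lower-order terms.} For $s\in\cF$ and $g\in\cG$, consider
\begin{equation}\label{eq:centered}
\ee^y=1+tv+tP\exp\big(\Lambda^0+L_1^{s^0}(\sigma)+g+L_p^s(y-\sigma)\big).
\end{equation}
Like \eqref{eq:D}, it has a unique solution in $t\cF[[t]]$. The series $A(v,p,s,g)=\mu(\phi(y))\in\RR[[t]]$ has tame coefficients. By \eqref{eq:rules}, equation \eqref{eq:centered} is \eqref{eq:D} with the parameters
\[
s'=s-p\sigma,\qquad \Lambda'=g+\Lambda^0+L_1^{s^0}(\sigma)+L_p^s(-\sigma).
\]
Let $\cT$ be any subspace that contains $\cS$, and let $s\in\cT[[t]]$. The terms $\pm Q\sigma$ cancel in $\Lambda'$, so $\Lambda'-g\in\cJ(\cT)[[t]]$ by \eqref{eq:inJ}. Thus $(s,g)\mapsto(s',\Lambda')$ is a bijection of $\cT[[t]]\times\cJ(\cT)[[t]]$. By Lemma~\ref{lem:tame}, $\cT$ is admissible if and only if $A=0$ for all $v$, $p$, $s\in\cT$ and $g\in\cJ(\cT)$.

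\emph{Step 2: rescaling the exponent.} For $q\in\RR$, consider the following equation for $\zeta\in\cF[[t]]$:
\begin{equation}\label{eq:rescaled}
\ee^{\sigma+t^k\zeta}=1+tv+tP\exp\Big(\Lambda^0+L_1^{s^0}(\sigma)+t^k\big(g+L_q^s(\zeta)\big)\Big).
\end{equation}
Since $y^0=\sigma+O(t^k)$, the right-hand side equals $\ee^{y^0}+O(t^{k+1})$ for every $\zeta$. So the equation holds modulo $t^{k+1}$ exactly when $\zeta_0=r$. For $n\geq 1$, its coefficient of $t^{k+n}$ determines $\zeta_n$ from $\zeta_0,\dots,\zeta_{n-1}$. There is therefore a unique solution, and we write
\[
\Psi(v,q,s,g)=\mu\big(\phi(\sigma+t^k\zeta)\big)=\sum_nt^n\Psi_n(v,q,s,g).
\]
The $\Psi_n$ are tame. By \eqref{eq:rules}, substituting $q=pt^k$ turns \eqref{eq:rescaled} into \eqref{eq:centered} with $t^kg$ in place of $g$. Hence
\begin{equation}\label{eq:link}
\Psi(v,pt^k,s,g)=A(v,p,s,t^kg).
\end{equation}

We use the following observation. If $B_n$ are real analytic functions on $\RR$ and $\sum_nt^nB_n(ct^k)=0$ for every real $c$, then all $B_n$ vanish. Indeed, each coefficient in $t$ is a polynomial in $c$, and the coefficient of $c^m$ is $t^{km}\sum_nt^nB_n^{(m)}(0)/m!$. Apply this to the left side of \eqref{eq:link} in the variable $q$, and to the right side along the line through $g$. Together with Step 1 and Lemma~\ref{lem:tame}, it gives, for every $\cT\supseteq\cS$,
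\begin{equation}\label{eq:criterion}
\cT\text{ is admissible}\iff\Psi=0\text{ for all }v,\ q,\ s\in\cT,\ g\in\cJ(\cT).
\end{equation}

\emph{Step 3: freeing the new parameters.} For $q\neq0$, set
\begin{equation}\label{eq:newvars}
S=s+qr,\qquad \ell=g+\frac{J(S)-J(s)}q .
\end{equation}
By \eqref{eq:rules} and \eqref{eq:LJ},
\[
g+L_q^s(\zeta)=\ell+Qr+L_q^S(\zeta-r).
\]
Here $\zeta-r=O(t)$, so \eqref{eq:cumulants} applies to the last term. Moreover, $\sigma$ and $r$ are polynomial in $v$. By induction on $n$, the value of $\zeta_n$ at any node is a polynomial in $v$, $q$ and finitely many of the quantities $\ee^{S_j}$, $1/(Q\ee^S)_e$ and $\ell_e$.

Fix $n$ and a finite-dimensional subspace $\cS_1\subseteq\cS$. The space $\cS_1'=\cS_1+\spn r(\cU)$ is finite-dimensional, because $r$ is polynomial. For $s\in\cS_1'$ and $g\in\spn J(\cS_1')$, the $n$-th coefficient of $\phi(\sigma+t^k\zeta)$ therefore lies in one fixed space $\cF_m$. On that space, $\mu$ is a finite combination of evaluations. For these $s$ and $g$, we can thus write
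\[
\Psi_n(v,q,s,g)=G_n(v,q,S,\ell),
\]
where $G_n$ is a polynomial in the quantities just listed.

Let $s_1\in\cS_1$, and choose $s=qs_1$ and $g=J(qs_1)/q$. As $\cS$ is admissible, \eqref{eq:criterion} gives
\[
G_n\big(v,q,qS_0,J(qS_0)/q\big)=0\quad\text{for all }q\neq0,\qquad\text{where }S_0=s_1+r(v).
\]
Fix $(s_1,v)$. Multiply $G_n(v,q,S,\ell/q)$ by powers of $q$ and of the $(Q\ee^S)_e$ to clear denominators, and apply Lemma~\ref{lem:decouple}. We find that $G_n(v,q,S,\ell)=0$ for all $q\ne0$, $S\in\hull(S_0)$ and $\ell\in\spn J(\hull(S_0))$.

There are countably many finite integer relations among node values. Each one holds for $s_1+r(v)$ either identically in $(s_1,v)$ or only on a null set. A relation that holds identically holds on all of $\cS_1'$. So $\cS_1'\subseteq\hull(S_0)$ for almost every $(s_1,v)$. By continuity in $v$,
\[
G_n(v,q,S,\ell)=0\quad\text{for all }v\in\cU,\ q\ne0,\ S\in\cS_1',\ \ell\in\spn J(\cS_1').
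\]
If $s\in\cS_1'$ and $g\in\spn J(\cS_1')$, then the pair $(S,\ell)$ in \eqref{eq:newvars} lies in this range. Hence $\Psi_n(v,q,s,g)=0$, also at $q=0$ by continuity. Since $n$ and $\cS_1$ were arbitrary, $\Psi$ vanishes for all $s\in\cS'$ and $g\in\spn J(\cS')$. Lemma~\ref{lem:tame} and \eqref{eq:criterion} show that $\cS'$ is admissible.
\end{proof}

\subsection{From reweighted linear diffusions to colors}

\begin{lemma}\label{lem:digits}
Let $\nu$ be a finite functional on $\cF$, and let $h=\sum_mt^mh_m\in\cF[[t]]$ satisfy $\nu(h^n)=0$ for all $n\ge0$. Then $\nu$ vanishes on the indicator of every set $\{h_0=b_0,\dots,h_m=b_m\}$.
\end{lemma}

\begin{proof}
Let $\nu'(f)=\nu(\mathbf 1_{\{h_0=b_0\}}f)$, which is again finite, and let $h'=(h-h_0)/t$. We show that $\nu'((h')^n)=0$ for all $n\ge0$. The case $n=0$ and induction on $m$ then prove the lemma.

Fix $K\ge n$. The functions $h_0,\dots,h_K$ lie in some $\cF_l$, on which $\nu$ is supported by a finite set of nodes. By Hermite interpolation, there is a real polynomial $R(X)$ that is congruent to $(X-b_0)^n$ modulo $(X-b_0)^{K+1}$ and is divisible by $(X-b)^{K+1}$ for every other value $b$ of $h_0$ on that set. Then
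\[
0=\nu(R(h))=t^n\nu'((h')^n)+O(t^{K+1}).
\]
As $K$ is arbitrary, the claim follows.
\end{proof}

In the next lemma we set $\cF_{-1}=\{0\}$ and $\cG^0_{-1}=\{0\}$.

\begin{lemma}\label{lem:colors}
Let $k\ge-1$, and let $\nu$ be a finite functional on $\cF$. Suppose that $\nu(y)=0$ for all solutions of \eqref{eq:D} with $p=1$, $v\in\cU$, $s\in\cF_k$ and $\Lambda\in\cG_k^0$. Then $\nu$ vanishes on $\cF_{k+1}$.
\end{lemma}

\begin{proof}
For $\lambda\in\cG$, define the linear maps $Bf=Q(\ee^sf)/Q\ee^s$ and $Tf=P(\lambda\,Bf)$, and let
\[
z=(I-tT)^{-1}1,\qquad h=\frac{(I-tT)^{-1}v}{z}.
\]
Take $\lambda=\ee^\Lambda$. For $p=1$, equation \eqref{eq:D} is linear in $\ee^y$, and its solution with $cv$ in place of $v$ is $y=\log z+\log(1+cth)$. Comparing powers of $c$ in $\nu(y)=0$ gives $\nu(h^n)=0$ for $n\ge1$. Taking $v=1$ gives $\nu(1)=0$. Thus
\begin{equation}\label{eq:moments}
\nu(h^n)=0\qquad\text{for all }n\ge0 .
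\end{equation}
Since $\nu$ is finite, it suffices to show that it vanishes on the indicator of each color class of round $k+1$. There are countably many attribute vectors, so some $f_0\in\cU$ takes distinct values on them. If $k=-1$, choose $v=f_0$. Then $h_0=f_0$, and Lemma~\ref{lem:digits} finishes the proof.

Now let $k\ge0$. Multiplying $\lambda$ by a positive constant only rescales $t$ in $h$. So \eqref{eq:moments} holds for every positive $\lambda\in\cG_k$ that has one common value on the $k$-pure hyperedges. Each coefficient of $\nu(h^n)$ is a polynomial in that value and finitely many other values of $\lambda$. Hence \eqref{eq:moments} holds for all $\lambda\in\cG_k^0$. By Lemma~\ref{lem:tame}, it holds for all $\lambda\in\cG_k^0[[t]]$ and $v\in\cU[[t]]$. We choose these series so that the first coefficients of $h$ reveal the colors.

For $0\le l\le k$, choose $g_l\in\cG_l^0$ whose values on the distinct non-pure types of round $l$ are linearly independent over the countable field generated by the weights. Put $f_{l+1}=Pg_l\in\cF_{l+1}$. The number $f_{l+1}(i)$ determines the probability of every non-pure type at $i$. The remaining probability belongs to the pure type of color $c_l(i)$, since $i$ lies in all of its hyperedges. By induction, $(f_0,\dots,f_l)$ and $c_l$ determine each other for all $l\le k+1$.

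Choose $s\in\cF_k$ so that the values of $\ee^s$ on the distinct colors of round $k$ are linearly independent over the countable field generated by the values of $f_0,\dots,f_k$. Fix a color class $C$ of round $k$, and let
\[
X=\sum_{l=0}^kt^l\big(f_l-f_l(C)\big).
\]
Then $X$ is zero on $C$ and has order at most $k$ in $t$ at every other node.

Suppose that $e$ is not $k$-pure, and let $l$ be the first round in which it is not pure. Some coefficient $X_m$ with $m\le l$ is nonconstant on $e$, hence not identically zero there. By the choice of $s$, we have $(BX_m)_e\ne0$. So $(BX)_e$ has order at most $l$, whereas $\sum_{m\le k}t^mg_m(e)$ has order at least $l$. We can therefore define $\lambda\in\cG_k^0[[t]]$ by
\[
\lambda_e=\frac{\sum_{m=0}^kt^mg_m(e)}{(BX)_e}\quad\text{if $e$ is not $k$-pure},\qquad \lambda_e=0\quad\text{otherwise}.
\]
All the $g_m$ vanish on $k$-pure hyperedges, so $tTX=\sum_{l=1}^{k+1}t^lf_l$. With $v=f_0-\sum_{l=0}^kt^lf_l(C)\in\cU[[t]]$, this gives $(I-tT)X=v-t^{k+1}f_{k+1}$, and so
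\[
h=\frac{X+t^{k+1}f_{k+1}+O(t^{k+2})}{1+O(t)} .
\]
It follows that $\{h_0=\dots=h_k=0\}=C$ and that $h_{k+1}=f_{k+1}$ on $C$. Every color class of round $k+1$ inside $C$ thus has the form $\{h_0=\dots=h_k=0,\ h_{k+1}=b\}$. By Lemma~\ref{lem:digits}, $\nu$ vanishes on its indicator.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:formal}]
Let $\cS$ be a maximal admissible space. Suppose that $\cF_k\subseteq\cS$, which is true for $k=-1$. Then $\cG_k^0\subseteq\cJ(\cS)$ by Lemma~\ref{lem:types}. By Lemma~\ref{lem:enlarge}, every finite functional that vanishes on $\cS$ satisfies the hypothesis of Lemma~\ref{lem:colors}, and so it vanishes on $\cF_{k+1}$. As $\cS$ is weakly closed, $\cF_{k+1}\subseteq\cS$. Hence $\cS=\cF$ and $\cG^0\subseteq\cJ(\cS)$, which is the first claim. If $\phi(y)=y$, then $\mu$ itself satisfies the hypothesis of Lemma~\ref{lem:colors} for every $k$, so $\mu=0$.
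\end{proof}

We now return to the actual limit points. Let $p>0$ and $v=u_\theta$ with $\theta>0$. Let $x(t)$ be the solution of \eqref{eq:fixed} with $\alpha=t$ and input $1+tv$. Its parameters lie in $\Omega$ for $0<t<1$. By Lemma~\ref{lem:limit}, $\log x(t)$ is analytic at $t=0$ as a map into $\ell^\infty(V)$. Its Taylor series is the solution $y$ of \eqref{eq:D} with $s=0$ and $\Lambda=0$.

Suppose that a bounded functional $\mu$ on $\ell^\infty(V)$ vanishes on $\phi(\log x(\omega))$ for all $\omega$ in a nonempty open set. By analyticity, it does so on the connected set $\Omega$. Hence $\mu(\phi(y))=0$ for the above $p$ and $v$, and then for all $p$ and $v$, as the coefficients are polynomials. So Theorem~\ref{thm:formal} applies to $\mu$ in two cases: when $H$ is of finite type, and when $\mu$ is a finite combination of evaluations.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Every bounded functional that vanishes on $\{\log x(\omega):\omega\in O\}$ vanishes on $\cF$, by Theorem~\ref{thm:formal}. The first claim follows from the Hahn--Banach theorem.

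For the second claim, recall that every linear functional on $\cF$ is finite. Theorem~\ref{thm:formal} then shows that the Taylor coefficients $y_n$ of the curves $\log x(t)$ span $\cF$. So $f$ is a finite linear combination of them. The divided difference of $\log x(t)$ at $t=\rho,2\rho,\dots,(n+1)\rho$ equals $y_n+O(\rho)$ in $\ell^\infty(V)$. It uses $n+1$ diffusions with coefficients of size $O(\rho^{-n})$. Taking $\rho$ to be a small multiple of $\varepsilon$ proves the claim.

(b) With $g=M_p(x)-Qx$, equation \eqref{eq:fixed} gives
\[
x=\sum_{m\ge0}\alpha^m(PQ)^m(u_\theta+\alpha Pg).
\]
The function $g$ is the uniform limit of $M_p(x^{(k)})-Qx^{(k)}$, which lies in $\cG_k^0$ because $x^{(k)}\in\cF_k$. This proves one inclusion.

Conversely, let a bounded functional $\mu$ vanish on $\{x(\omega):\omega\in O\}$. Theorem~\ref{thm:formal}, with $\phi=\exp$, $p=1$ and $s=0$, gives
\[
\mu\Big(\big(I-tP\Diag(\ee^\Lambda)Q\big)^{-1}(1+tv)\Big)=0\qquad\text{for all }v\in\cU,\ \Lambda\in\cG^0 .
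\]
Differentiate at $(v,\Lambda)=(0,0)$ in the directions $u\in\cU$ and $g\in\cG^0$. This shows that $\mu$ vanishes on $t(I-tPQ)^{-1}u$ and on $\frac t{1-t}(I-tPQ)^{-1}Pg$. Hence it vanishes on every $(PQ)^mu$ and $(PQ)^mPg$. The Hahn--Banach theorem gives the other inclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
(a) The first claim holds because $x^{(k)}\in\cF_k$. Suppose that $\sum_nb_n\log x_{i_n}$ vanishes on an open set. By Theorem~\ref{thm:formal}, $\sum_nb_nf(i_n)=0$ for all $f\in\cF$. In some round the nodes $i_n$ have distinct colors, and the indicators of these colors show that all $b_n$ are zero.

(b) Fix inequivalent nodes $i,j$, and suppose that $x_i=x_j$ for all $(\alpha,\theta)$ at the given $p$. For $s=0$, $\Lambda=0$ and $v=u_\theta$, the difference $y_n(i)-y_n(j)$ is a polynomial in the exponent and in $\theta$, with rational coefficients. It vanishes for all $\theta>0$ at a transcendental exponent, so it is the zero polynomial. Theorem~\ref{thm:formal} then gives $f_i=f_j$ for all $f\in\cF$, a contradiction. Thus $x_i-x_j$ is a nonzero analytic function of $(\alpha,\theta)$, and its zero set is null. There are only countably many pairs $i,j$.
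\end{proof}

\section{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
The space $\cF$ consists of the functions that are constant on equivalence classes. It has dimension $N$ and contains every $\log x(\omega)$. After $m<N$ draws, some nonzero functional $\mu$ on $\cF$ vanishes on the vectors drawn so far. By Theorem~\ref{thm:main}(a), the analytic function $\mu(\log x(\omega))$ is not identically zero. So the next draw almost surely increases the dimension of their span.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sufficient}]
Connected rooted hypergraphs, up to isomorphism, form a standard Borel space under the local topology. Each $x_o(\omega_n)$ is Borel, as a limit of the iterates \eqref{eq:iter}. If two roots give the same sequence, then they are equivalent. This follows from continuity in $\omega$ and Theorem~\ref{thm:complete}(a), applied to the disjoint union of the two hypergraphs. We conclude by Blackwell's theorem \cite{blackwell}: a real Borel function on a standard Borel space that is constant on the fibers of a Borel map into $\RR^{\mathbb N}$ is a Borel function of that map.
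\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
We use a theorem of Yu and Polyanskiy \cite[Section IV]{yu}, conjectured by Kanade, Mossel and Schramm \cite{kms}. In this model, for every $\varepsilon>0$ there is a $k$ such that belief propagation on the depth-$k$ neighborhood of a node, using the classes revealed there, has accuracy at least $\mathrm{opt}_n-\varepsilon/2$ for all large $n$.

Neighborhoods of a random node converge in distribution to those of a Poisson Galton--Watson tree. We can therefore choose $\Delta$ so that, for large $n$ and with probability at least $1-\varepsilon/2$, the depth-$(k+1)$ neighborhood is a tree whose nodes all have degree at most $\Delta$ in the graph. On this event, the deletion does not change the depth-$k$ neighborhood.

On a graph with the degree as an attribute, $c_k(i)$ determines the depth-$k$ neighborhood of $i$ in the universal cover, with its revealed classes. The output of belief propagation on that tree is thus a function $f\in\cF_k$ with values $\pm1$, defined on the disjoint union of all graphs of maximum degree at most $\Delta$. This union is of finite type. The approximation from Theorem~\ref{thm:main}(a) with error $1/2$ has the same sign as $f$ at every node.
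\end{proof}

\end{document}
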